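# Meta Reinforcement Learning with Unidentified Training Tasks – an Experimental Design Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The density estimation approach to meta reinforcement learning (meta RL) fits a prior to the parameters of the training tasks. A practical learner never sees these parameters. It rolls out policies, and the rollouts may leave a task unidentified. We ask *how many rollouts of a training task are worth as much as its parameter*. Consider an $\alpha$-Hölder prior in dimension $d$ and an arbitrary known mapping from parameters to MDPs. We prove that the normalized minimax regret with $n$ tasks and $m$ rollouts per task is

$$n^{-\frac{\alpha}{2\alpha+d}}+\frac{1}{\sqrt m}\,n^{-\frac{\alpha}{2\alpha+2d}},$$

up to constants and a factor of at most $\sqrt{\log n}$ in the second term. A single rollout per task therefore doubles the effective dimension. On the other hand, for a target regret $\epsilon$, about $\epsilon^{-d/(\alpha+d)}$ rollouts per task recover the known-parameter rate, which is fewer than $1/\epsilon$ in every dimension. The upper bound needs no identifiability assumption, and its rollout policies are fixed in advance. The lower bound holds for fully adaptive learners.

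## 1 Introduction

A reinforcement learning agent that starts from scratch needs a great deal of interaction. Meta RL spreads this cost over many related tasks. The agent trains on tasks drawn from an unknown prior, and aims to act on a new task as well as the Bayes-optimal policy would.

Two analyses of this problem count training tasks while treating each of them as fully known. Tamar et al. [1] allow unlimited access to a simulator of each task. Rimon, Tamar and Adler [2] are handed the parameter of each task. They fit a kernel density estimate (KDE), plan for it, and obtain regret $\widetilde O(n^{-\alpha/(2\alpha+d)})$ regardless of the state and action spaces.

The practical algorithm of [2], VariBAD Dream, has no parameters to work with, and fits its KDE to posteriors computed at the end of rollouts. Its authors caution that this may fail when a rollout does not resolve the task. This suggests a quantitative question: *how many rollouts per training task are needed before the known-parameter guarantee becomes attainable?*

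The obvious strategy is to identify each task first. This can take arbitrarily long, because the number of relevant policies is unlimited. Even evaluating one policy on one task to accuracy $\epsilon$ takes about $1/\epsilon^2$ rollouts. We show that identification is unnecessary, and determine the tradeoff between tasks and rollouts.

Our idea is to treat the average posterior as a biased estimate of the prior, and to measure the bias. The errors made in predicting each rollout from the previous ones are unbiased measurements of it. These measurements share an information budget, since together they cannot reveal more about a discretized parameter than its entropy. We choose the rollout policies by an experimental design that exploits this budget.

To illustrate, take a Lipschitz prior in two dimensions, and ignore logarithms. With known parameters, regret $\epsilon$ takes $\epsilon^{-4}$ tasks. With one rollout per task it takes $\epsilon^{-6}$ tasks. With $\epsilon^{-2/3}$ rollouts per task, $\epsilon^{-4}$ tasks suffice again, for a total of $\epsilon^{-14/3}$ rollouts. In the worst case, then, revisiting a finite training set is cheaper than drawing a fresh task for every rollout, even if fresh tasks are free.

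## 2 Background

**Notations:** Let $\Theta=[0,1]^d$. For functions on $\Theta$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of Lebesgue measure. For vectors they are Euclidean. We write $\|x\|_G^2=\langle x,Gx\rangle$. The positive constants $C,c$ may change between lines and depend only on $d,\alpha,C_\alpha$.

### 2.1 Markov Decision Processes

We use the setting of [2]. A known mapping $g$ assigns an MDP to each $\theta\in\Theta$. The state and action spaces are arbitrary, and costs lie in $[0,C_{max}]$. A *rollout* runs a history-dependent policy $\pi$ for $T\ge2$ steps, possibly spanning several episodes. Its normalized expected cost is

$$v_\pi(\theta)=\frac{1}{C_{max}T}\,\mathbb E_{\pi,g(\theta)}\Big[\sum_{t=0}^{T-1}c_t\Big]\in[0,1].$$

We assume only that each $v_\pi$ is measurable. For a prior density $f$, the regret is

$$\mathcal R(\pi)=C_{max}T\Big(\langle v_\pi,f\rangle-\inf_{\pi'}\langle v_{\pi'},f\rangle\Big).$$

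Let $\pi_q^*$ be Bayes-optimal for a density $q$. If the infimum is not attained, a $1/n$-minimizer serves equally well below. Comparing the two optimization problems gives

$$\mathcal R(\pi_q^*)\le 2C_{max}T\,D(q,f),\qquad D(q,f):=\sup_\pi|\langle v_\pi,q-f\rangle|. \tag{1}$$

### 2.2 Density Estimation

**Assumption 1.** The prior belongs to the class $\mathcal F$ of densities on $\Theta$ with $|f(\theta)-f(\theta')|\le C_\alpha\|\theta-\theta'\|^\alpha$, where $0<\alpha\le1$.

Our benchmark is the following result, which the proofs do not use.

**Theorem 1** (Theorem 6 of [2]). *Suppose that the prior has bounded support and is $\alpha$-Hölder on $\mathbb R^d$, and that $\theta_1,\dots,\theta_n$ are observed. With probability at least $1-1/n$, planning for a Gaussian KDE with the optimal bandwidth has regret $O\big(C_{max}T(\log n/n)^{\alpha/(2\alpha+d)}\big)$.*

Let $V_j$ be the space of functions that are constant on the $2^{dj}$ dyadic cubes of side $2^{-j}$, and let $P_j$ be the orthogonal projection onto it. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. With $\kappa=C_\alpha d^{\alpha/2}$, every $f\in\mathcal F$ satisfies

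$$f\le1+\kappa,\qquad \|f-P_jf\|\le\kappa2^{-\alpha j}. \tag{2}$$

## 3 Problem Statement

Two examples show how a rollout can leave a task unresolved.

**Example 1** (Half-circle navigation). In the running example of [2], a goal is hidden on an arc. A rollout that misses the goal reveals only that it lies outside the region searched.

**Example 2** (One-decision tasks). Fix a function $b_a:\Theta\to[0,1]$ for each action $a$. There is one episode, and its first step is free. The first action $a$ leads, with probability $b_a(\theta)$, to an absorbing state that costs $C_{max}$ per step. Otherwise it leads to an absorbing state of cost zero. A rollout reveals one bit.

### 3.1 The Learning Problem

Parameters $\theta_1,\dots,\theta_n$, with $n\ge2$, are drawn independently from $f$ and hidden. The learner may perform up to $m\ge1$ rollouts in each MDP $g(\theta_i)$. It observes whole trajectories, and may choose policies and switch between tasks adaptively. It then outputs a policy $\widehat\pi$. We study

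$$\mathcal R^*(n,m)=\sup_g\ \inf_{\text{learner}}\ \sup_{f\in\mathcal F}\ \frac{\mathbb E\,\mathcal R(\widehat\pi)}{C_{max}T}.$$

The first supremum also ranges over state and action spaces, in keeping with the generality of Theorem 1.

## 4 Generalization Bounds

Our learner keeps one bit from each rollout. After rollout $\ell$ on task $i$, it draws a Bernoulli variable $Y_{i\ell}$ whose mean is the realized total cost divided by $C_{max}T$. The rollout policies $\pi_{i\ell}$ will not depend on the data. Given $\theta_i$, the bits are therefore independent with means $v_{\pi_{i\ell}}(\theta_i)$.

Let $\mathbb E_0$ denote expectation when $\theta_i$ is uniform on $\Theta$. For any policy $\pi$, define a prediction and a residual:

$$\mu^\pi_{i\ell}=\mathbb E_0\big[v_\pi(\theta_i)\mid Y_{i1},\dots,Y_{i,\ell-1}\big],\qquad r^\pi_{i\ell}(\theta)=v_\pi(\theta)-\mathbb E\big[\mu^\pi_{i\ell}\mid\theta_i=\theta\big].$$

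The residual is a deterministic function, determined by $g$, $\pi$ and $\pi_{i1},\dots,\pi_{i,\ell-1}$. For every $q\in L^2$,

$$\langle v_\pi,q\rangle=\mathbb E_0\big[\mu^\pi_{i\ell}\,q(\theta_i)\big]+\langle r^\pi_{i\ell},q\rangle. \tag{3}$$

For $q=f$, the first term is the cost of $\pi$ under the average posterior, with posteriors computed from the uniform prior. The second term is the bias of this substitute for $f$.

Write $r_{i\ell}$ for the residual of the policy $\pi_{i\ell}$ that is actually played. Its prediction error

$$\xi_{i\ell}=Y_{i\ell}-\mu^{\pi_{i\ell}}_{i\ell}$$

is observable and has mean $\langle r_{i\ell},f\rangle$.

We work at the resolution $J=\lceil\log_2n/(2\alpha)\rceil$, and set

$$V=V_J,\qquad P=P_J,\qquad \tau=\min\{m,dJ\}.$$

The first lemma is the information budget. All proofs appear in the appendix.

**Lemma 2.** *For any policies $\pi_{i1},\dots,\pi_{im}$, we have $\sum_{\ell=1}^m\|Pr_{i\ell}\|^2\le\tau$.*

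The two terms of (3) are estimated at different resolutions. Define

$$J_1=\Big\lceil\frac{\log_2n}{2\alpha+d}\Big\rceil,\qquad J_2=\Big\lceil\frac{\log_2(n\tau)}{2\alpha+2d}\Big\rceil,\qquad N_k=2^{dJ_k}.$$

Both $J_1$ and $J_2$ are at most $J$. On $V$, define the regularizer

$$\Lambda=\sum_{j=0}^J\lambda_jQ_j,\qquad \lambda_j=N_2\,2^{2\alpha j-\alpha|j-J_2|}.$$

**Choosing the rollouts.** Go through the pairs $(i,\ell)$ in lexicographic order. Let

$$G_{i\ell}=\Lambda+\sum_{(i',\ell')<(i,\ell)}Pr_{i'\ell'}\otimes Pr_{i'\ell'},\qquad w_{i\ell}=\sup_\pi\|Pr^\pi_{i\ell}\|^2_{G_{i\ell}^{-1}},$$

and let $\pi_{i\ell}$ be a policy that attains at least half of this supremum. Thus each rollout goes to a policy whose bias is, so far, about the least well measured. No data are needed for this choice.

**Lemma 3.** *There is a set $\mathcal I$ of at least $n/2$ tasks, with an index $\ell(i)$ for each $i\in\mathcal I$, such that $w_{i,\ell(i)}\le CN_2/(nm)$.*

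**Fitting the prior.** Let $p_i$ be the law of $Y_i=(Y_{i1},\dots,Y_{im})$ when $\theta_i$ is uniform. From task $i$, form the vectors

$$X_{1,i}=\Big(\frac{\mathbf 1\{Y_i=y\}}{\sqrt{p_i(y)}}\Big)_{y:\,p_i(y)>0},\qquad X_{2,i}=(\xi_{i\ell})_{\ell\le m}.$$

Stack them over $i$ into $X_1$ and $X_2$. Define linear maps $A_k$ by

$$(A_kq)_i=\mathbb E_0[X_{k,i}\,q(\theta_i)].$$

Then $\mathbb EX_k=A_kf$ and $(A_2q)_{i\ell}=\langle r_{i\ell},q\rangle$.

Let $\Pi_1$ be the orthogonal projection onto $A_1V_{J_1}$. Let $\Pi_2$ be the orthogonal projection onto the span of $A_2V_{J_2}$ and the top $N_2$ left singular vectors of $A_2|_V$ (all of them, if there are fewer). Our estimate $\widehat f$ minimizes

$$\Psi(q)=\sum_{k=1}^2\frac{\|\Pi_k(X_k-A_kq)\|^2}{N_k}$$

over the compact convex set

$$\mathcal Q=\{q\in V:\ q\text{ is a density and }\|q-P_jq\|\le\kappa2^{-\alpha j}\text{ for all }j\}.$$

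By (2), $Pf\in\mathcal Q$.

**Lemma 4.** *The error $e=\widehat f-Pf$ satisfies $\mathbb E\|A_ke\|^2\le CN_k$ for $k=1,2$, and $\|e\|_\Lambda^2\le CN_2$.*

Substituting Lemmas 3 and 4 into (3) gives the upper bound.

**Theorem 5.** *For every mapping $g$ and every prior satisfying Assumption 1,*

$$\mathbb E\,D(\widehat f,f)\le C\left(n^{-\frac{\alpha}{2\alpha+d}}+\frac{\tau^{\frac{d}{2\alpha+2d}}}{\sqrt m}\,n^{-\frac{\alpha}{2\alpha+2d}}\right),\qquad\tau\le C\min\{m,\log n\}.$$

*Consequently, $\mathbb E\,\mathcal R(\pi^*_{\widehat f})$ is at most $2C_{max}T$ times the right-hand side.*

The estimate need not approach $f$ in $L^1$, since $g$ may not be injective. It does evaluate all policies accurately at once.

**Remark 1.** The usual median argument gives a PAC statement. For large $n$, split the tasks into $\lceil8\ln n\rceil$ groups and compute an estimate from each. Let $\epsilon$ be the bound of Theorem 5 for one group. By the Markov and Hoeffding inequalities, with probability at least $1-1/n$, a strict majority of the estimates are within $4\epsilon$ of $f$ in the pseudometric $D$. Select the estimate that is the center of the smallest $D$-ball containing a strict majority. It is within $12\epsilon$ of $f$. This replaces $n$ by $n/\log n$, as in Theorem 1.

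### 4.1 Lower Bounds and the Number of Rollouts

Both terms of Theorem 5 are necessary.

**Theorem 6.** *For all $n\ge2$ and $m\ge1$,*

$$\mathcal R^*(n,m)\ge c\left(n^{-\frac{\alpha}{2\alpha+d}}+\frac1{\sqrt m}\,n^{-\frac{\alpha}{2\alpha+2d}}\right).$$

*The bound holds already for the three-state tasks of Example 2. The first term remains a lower bound if the parameters are revealed.*

Theorems 5 and 6 match up to constants when $m$ is bounded, and also when the first term of Theorem 5 dominates. Otherwise they differ by at most $C(\log n)^{d/(2\alpha+2d)}$. Solving them for $n$ and $m$ answers our question.

**Corollary 7.** *Consider the target $\mathcal R^*(n,m)\le\epsilon$, as $\epsilon\to0$.*

1. *With $m=1$, the number of tasks needed is of order $\epsilon^{-2-2d/\alpha}$.*
2. *The known-parameter number of tasks, $n\asymp\epsilon^{-2-d/\alpha}$, suffices with $m=O\big((\epsilon^{-1}\log\epsilon^{-1})^{d/(\alpha+d)}\big)$. With this many tasks, $m=\Omega(\epsilon^{-d/(\alpha+d)})$ is necessary.*
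3. *The smallest sufficient budget $nm$ is $\epsilon^{-2-\frac d\alpha-\frac d{\alpha+d}}$, up to a logarithmic factor.*

For the last item, Theorem 6 forces both $nm\ge c\,\epsilon^{-2}n^{d/(\alpha+d)}$ and $n\ge c\,\epsilon^{-2-d/\alpha}$. The second item attains the resulting bound.

## 5 Related Work

The closest work is [2], whose known-parameter rate is the large-$m$ end of Theorem 5. Simchowitz et al. [3] learn priors from interaction, for parametric bandit families. For latent bandits with finitely many unknown components, Kwon et al. [4] combine experimental design with moment matching. Lee et al. [5] study the benefit of seeing latent states in hindsight in POMDPs. Yang, Hanneke and Carbonell [6] estimate a smooth prior over a VC class from a few noiseless labels per task. Tian, Kong and Valiant [7] show that a population of coin biases can be learned more accurately than its individual members. Theorem 5 has a similar message for an arbitrary family of experiments.

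For $m=1$, keeping only the bits turns our problem into a linear bandit. The doubled dimension is familiar from locally private and communication-limited density estimation [8, 9, 10]. There, the statistician may choose any channel that meets the constraint. Here $g$ dictates the channels, and the density may be unidentifiable. To our knowledge, the dependence on $m$, uniformly over $g$, is new.

Several tools are borrowed. Lemma 2 uses the entropy argument behind the pinning lemma of Montanari [11] and Raghavendra and Tan [12]. Lemma 3 uses the determinant potential from linear bandits [13], run before data collection as in Zanette et al. [14]. The lower bound combines Assouad's method with a Fisher information calculation in the manner of Barnes, Han and Özgür [9]. What we add is the design over posterior residuals, and the two-resolution estimator that their information budget permits.

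## 6 Dreaming from On-Policy Rollouts

Our learner chooses its own rollout policies, while VariBAD Dream reuses the rollouts of the policy being trained. In place of an experiment, we show that this difference matters for an idealized version of that algorithm.

Start from the uniform density $f_0$. In round $k$, draw $p$ tasks and roll out $\pi^*_{f_k}$ on each of them $m$ times. Sample one parameter from each task's posterior under $f_k$. Let $f_{k+1}$ be the Gaussian KDE of these samples, with bandwidth $h$, reflected at the faces of $\Theta$.

**Proposition 8.** *There are a two-action family and a Lipschitz prior such that, for all $m,p,h,K$, with probability at least $1-Ke^{-ph^2/2}$,*

$$\mathcal R(\pi^*_{f_k})=C_{max}(T-1)/24\qquad\text{for all }k\le K.$$

At the bandwidth prescribed in [2] for $\alpha=1$, we have $ph^2\ge p^{d/(d+2)}$ for $p\ge3$. The failure thus lasts for superpolynomially many rounds. It is an instance of the classical phenomenon of self-confirming beliefs [15]. The actual algorithm uses a learned encoder and a stochastic policy, and the proposition makes no claim about it.

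## 7 Discussion & Future Work

Hiding the task parameters doubles the dimension in the rate when each task is played once. The loss then decays as $1/\sqrt m$, up to a logarithm, and disappears well before a single policy can be evaluated to the target accuracy on a single task. Linking rollouts that come from the same task is therefore statistically valuable.

We leave open whether the logarithm in Theorem 5 can be removed. Another question is whether the dimensionality reduction of [2] has a counterpart when the low dimensional subspace must itself be found from rollouts.

## A Appendix

### A.1 Limitations

As in the theory of [2], the mapping $g$ and the smoothness of the prior are known, and computation is not counted. The lower bound is a worst case over $g$. Its families depend on $n$ and $m$ and have large action sets, so particular families can be much easier.

### A.2 The Information Budget

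*Proof of Lemma 2.* Drop the index $i$ and let $\theta$ be uniform. Let $W$ be the cube of level $J$ containing $\theta$. Since $r_\ell(\theta)=\mathbb E[\xi_\ell\mid\theta]$, we have $(Pr_\ell)(\theta)=\mathbb E_0[\xi_\ell\mid W]$. Also, $\xi_\ell=Y_\ell-\mathbb E_0[Y_\ell\mid Y_{<\ell}]$. Jensen's inequality, followed by Pinsker's inequality, gives

$$\|Pr_\ell\|^2\le\mathbb E_0\big(\mathbb E_0[Y_\ell\mid W,Y_{<\ell}]-\mathbb E_0[Y_\ell\mid Y_{<\ell}]\big)^2\le\tfrac12I(Y_\ell;W\mid Y_{<\ell}).$$

By the chain rule, the right-hand sides sum to $\frac12I(Y_1,\dots,Y_m;W)$. The two arguments take at most $2^m$ and $2^{dJ}$ values, so this is at most $\tau$. ∎

### A.3 Bounds for the Design

*Proof of Lemma 3.* Let $G=\Lambda+\sum_{i,\ell}Pr_{i\ell}\otimes Pr_{i\ell}$. The matrix determinant lemma and the choice of $\pi_{i\ell}$ give

$$\sum_{i,\ell}\log(1+w_{i\ell}/2)\le\log\frac{\det G}{\det\Lambda}. \tag{4}$$

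By Lemma 2, $\operatorname{tr}(G-\Lambda)\le n\tau$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the blocks given by $Q_0,\dots,Q_J$, where block $j$ has dimension at most $2^{dj}$. The AM–GM inequality in each block, together with the monotonicity of $x\mapsto x\log(1+a/x)$, yields

$$\log\frac{\det G}{\det\Lambda}\le\sum_{j=0}^J2^{dj}\log\Big(1+\frac{n\tau}{2^{dj}\lambda_j}\Big).$$

Put $s=j-J_2$. Since $n\tau\le2^{(2\alpha+2d)J_2}$, the fraction inside the logarithm is at most $2^{-(d+2\alpha)s+\alpha|s|}$. Hence:

- the summand for $s\ge0$ is at most $N_22^{-\alpha s}$;
- the summand for $s<0$ is at most $N_22^{-d|s|}\big(1+(d+3)|s|\big)$.

Both series converge, so the right-hand side of (4) is at most $CN_2$.

Let $\ell(i)$ minimize $w_{i\ell}$. Let $\mathcal I$ consist of the $\lceil n/2\rceil$ tasks with the smallest values of $w_{i,\ell(i)}$, and let $w$ be the largest of these values. At least $nm/2$ pairs have $w_{i\ell}\ge w$, so

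$$\log(1+w/2)\le CN_2/(nm).$$

The right-hand side is bounded by a constant, because $N_2\le2^dn\tau\le2^dnm$. It follows that $w\le CN_2/(nm)$. ∎

### A.4 Bounds for the Estimator

*Proof of Lemma 4.* **Noise.** Under $\mathbb E_0$, the coordinates of $X_{k,i}$ are orthogonal and have second moments at most one. For $k=1$ they are normalized indicators of disjoint events, and for $k=2$ they are martingale differences. Thus $\mathbb E_0\langle u,X_{k,i}\rangle^2\le1$ for every unit vector $u$.

The Cauchy–Schwarz inequality now gives $\|(A_kq)_i\|\le\|q\|$. Under the true prior, $f\le1+\kappa$ gives $\operatorname{Var}\langle u,X_{k,i}\rangle\le1+\kappa$. The design is deterministic, so the data of different tasks are independent. Therefore

$$\|A_kq\|^2\le n\|q\|^2,\qquad\operatorname{Cov}(X_k)\preceq(1+\kappa)\,\mathrm{Id}. \tag{5}$$

Each $\Pi_k$ is deterministic and has rank at most $2N_k$. Moreover, $n\|f-Pf\|^2\le\kappa^2$ by the choice of $J$. Hence

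$$\mathbb E\|\Pi_k(X_k-A_kPf)\|^2\le2(1+\kappa)N_k+\kappa^2,$$

and $\mathbb E\Psi(Pf)\le C$. Since $\Psi(\widehat f)\le\Psi(Pf)$, the triangle inequality gives

$$\mathbb E\|\Pi_kA_ke\|^2\le4N_k\,\mathbb E\Psi(Pf)\le CN_k.$$

**Approximation.** Both $\widehat f$ and $Pf$ lie in $\mathcal Q$, so

$$\|e-P_je\|\le2\kappa2^{-\alpha j}. \tag{6}$$

The map $(\mathrm{Id}-\Pi_k)A_k$ vanishes on $V_{J_k}$. For $k=1$, (5) and (6) give

$$\|(\mathrm{Id}-\Pi_1)A_1e\|^2\le4\kappa^2n2^{-2\alpha J_1}\le4\kappa^2N_1.$$

For $k=2$, Lemma 2 shows that the squared singular values of $A_2|_V$ sum to at most $n\tau$. The range of $\Pi_2$ contains the top $N_2$ left singular vectors, so $(\mathrm{Id}-\Pi_2)A_2|_V$ has squared operator norm at most $n\tau/N_2$. Thus

$$\|(\mathrm{Id}-\Pi_2)A_2e\|^2\le4\kappa^2\,\frac{n\tau}{N_2}\,2^{-2\alpha J_2}\le4\kappa^2N_2.$$

Adding the noise and approximation terms proves the first claim.

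**Regularizer.** We have $Q_0e=0$, and (6) gives $\|Q_je\|\le\|e-P_{j-1}e\|\le4\kappa2^{-\alpha j}$ for $j\ge1$. Consequently,

$$\|e\|_\Lambda^2\le16\kappa^2N_2\sum_j2^{-\alpha|j-J_2|}\le CN_2.\qquad∎$$

### A.5 The Regret Bound

*Proof of Theorem 5.* Fix any policy $\pi$ and any $i\in\mathcal I$. Apply (3) with $q=e$ and $\ell=\ell(i)$.

The prediction $\mu^\pi_{i\ell}$ is a function of $Y_i$ with values in $[0,1]$. The coordinates of $X_{1,i}$ form an orthonormal basis for functions of $Y_i$ under $\mathbb E_0$. Hence $\mu^\pi_{i\ell}=\langle u,X_{1,i}\rangle$ for some $\|u\|\le1$, and the first term of (3) has absolute value at most $\|(A_1e)_i\|$. In this step $e$ is held fixed as a function on $\Theta$.

For the second term, use $e\in V$ and $G_{i\ell}\preceq G$:

$$|\langle r^\pi_{i\ell},e\rangle|=|\langle Pr^\pi_{i\ell},e\rangle|\le\sqrt{w_{i\ell}}\,\|e\|_G,\qquad\|e\|_G^2=\|e\|_\Lambda^2+\|A_2e\|^2.$$

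Neither bound depends on $\pi$. Average over $i\in\mathcal I$, apply Lemma 3, and add $D(Pf,f)\le\kappa/\sqrt n$:

$$D(\widehat f,f)\le\frac{\kappa}{\sqrt n}+\sqrt{\frac2n}\,\|A_1e\|+C\sqrt{\frac{N_2}{nm}}\,\|e\|_G.$$

By Lemma 4,

$$\mathbb E\,D(\widehat f,f)\le C\Big(\sqrt{\frac{N_1}{n}}+\frac{N_2}{\sqrt{nm}}\Big).$$

Substitute $N_1\le2^dn^{d/(2\alpha+d)}$ and $N_2\le2^d(n\tau)^{d/(2\alpha+2d)}$. The regret bound follows from (1). ∎

### A.6 The Lower Bound

*Proof of Theorem 6.* **Construction.** Split $\Theta$ into $N=M^d$ cubes of side $1/M$. Let $\varphi_j$ be the function $\prod_{s=1}^d\sin(2\pi x_s)$, rescaled to cube $j$ and set to zero elsewhere. Then $|\varphi_j|\le1$, $\int\varphi_j=0$ and $\|\varphi_j\|^2=2^{-d}/N$.

For $\sigma\in[-1,1]^N$, let

$$f_\sigma=1+\delta\sum_j\sigma_j\varphi_j,\qquad\delta=\min\Big\{\frac12,\frac{C_\alpha}{2\pi\sqrt d}\Big\}M^{-\alpha}.$$

Then $f_\sigma\ge1/2$. Also $f_\sigma\in\mathcal F$, because

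$$|f_\sigma(\theta)-f_\sigma(\theta')|\le2\pi\sqrt d\,\delta\min\{1,M\|\theta-\theta'\|\}.$$

Use Example 2 with actions $a\in\{\pm1\}^N$ and $b_a=\frac12-\eta\sum_ja_j\varphi_j$, where $0<\eta\le1/4$. Under $f_\sigma$, the regret of playing $a$ is

$$C_{max}(T-1)\,2^{1-d}\eta\delta\cdot\frac1N\sum_j|\sigma_j|\,\mathbf 1\{a_j\sigma_j<0\}. \tag{7}$$

Draw $\sigma$ uniformly. Since we bound the average regret, we may assume that the learner is deterministic and outputs a single action. Its transcript $Z$ is then a string of at most $nm$ bits, with law $\mathbb P_\sigma$.

**Fisher information.** Let $\rho_i(\theta)$ be the product, over the rollouts of task $i$ in $Z$, of twice the probability of the observed bit under $\theta$. However the learner interleaves the tasks,

$$\mathbb P_\sigma(Z)=2^{-|Z|}\prod_i\langle\rho_i,f_\sigma\rangle.$$

The score $\nabla_\sigma\log\mathbb P_\sigma(Z)$ is therefore $\sum_iS_i$, where

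$$S_i=\delta\,\frac{(\langle\rho_i,\varphi_j\rangle)_j}{\langle\rho_i,f_\sigma\rangle}=\mathbb E_\sigma\Big[\frac{\delta\,(\varphi_j(\theta_i))_j}{f_\sigma(\theta_i)}\ \Big|\ Z\Big].$$

The same identity holds for every prefix of $Z$. Thus $S_i$ is the final value of a martingale that starts at zero and moves only when task $i$ is played. No two of these martingales move at the same step, so they are orthogonal. The Fisher information matrix $F(\sigma)$ consequently satisfies

$$\operatorname{tr}F(\sigma)=\sum_i\mathbb E_\sigma\|S_i\|^2.$$

Jensen's inequality and $f_\sigma\ge1/2$ give

$$\operatorname{tr}F(\sigma)\le2n\delta^2. \tag{8}$$

This also bounds the Fisher information of $\theta_1,\dots,\theta_n$ themselves.

For $\eta=1/(4\sqrt m)$ there is a stronger bound. Let $\mathbb P^{(i)}$ be the law of $Z$ when task $i$ returns fair coin flips and the other tasks are drawn from $f_\sigma$. Then $d\mathbb P_\sigma/d\mathbb P^{(i)}=\langle\rho_i,f_\sigma\rangle$. Bessel's inequality, followed by the Cauchy–Schwarz and Jensen inequalities, gives

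$$\mathbb E_\sigma\|S_i\|^2\le\frac{\delta^2}N\,\mathbb E^{(i)}\frac{\|\rho_i\|^2}{\langle\rho_i,f_\sigma\rangle}\le\frac{\delta^2}N\Big(\mathbb E^{(i)}\!\int\rho_i^4\Big)^{1/2}\Big(\mathbb E^{(i)}\!\int\rho_i^{-2}f_\sigma\Big)^{1/2}.$$

Fix $\theta$. Under $\mathbb P^{(i)}$, each rollout of task $i$ multiplies $\rho_i(\theta)$ by $1\pm x$. The sign is fair, $x$ is determined by the past, and $x^2\le1/(4m)$. The fourth moment of this factor is $1+6x^2+x^4$, and its moment of order $-2$ is $(1+x^2)/(1-x^2)^2$. Both are at most $1+7x^2\le1+2/m$.

Hence $\rho_i(\theta)^4$ and $\rho_i(\theta)^{-2}$ become supermartingales when divided by $(1+2/m)^t$, where $t\le m$ counts the rollouts of task $i$ so far. Each has expectation at most $(1+2/m)^m<8$. We conclude that

$$\operatorname{tr}F(\sigma)\le8n\delta^2/N. \tag{9}$$

**From information to regret.** Suppose that $\operatorname{tr}F(\sigma)\le N/16$ for all $\sigma$. Let $\sigma^j$ be $\sigma$ with coordinate $j$ negated, and let $t_j(\sigma)$ be the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$.

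As $\sigma_j$ runs over $[-1,1]$, the vector $\sqrt{\mathbb P_\sigma}$ moves at speed $\frac12\sqrt{F_{jj}}$. The squared length of its path is therefore at most $\frac12\int_{-1}^1F_{jj}\,d\sigma_j$. Since $t_j\le\|\sqrt{\mathbb P_\sigma}-\sqrt{\mathbb P_{\sigma^j}}\|$,

$$\frac1N\sum_j\mathbb E\,t_j\le\Big(\frac{\mathbb E\operatorname{tr}F}N\Big)^{1/2}\le\frac14.$$

Pairing $\sigma$ with $\sigma^j$, the output $a$ satisfies

$$\mathbb E\big[|\sigma_j|\mathbf 1\{a_j\sigma_j<0\}\big]\ge\tfrac12\mathbb E\big[|\sigma_j|(1-t_j)\big]\ge\tfrac14-\tfrac12\mathbb E\,t_j.$$

The average over $j$ is at least $1/8$. By (7), the normalized expected regret is at least $c\,\eta\delta$.

**Choice of parameters.** Recall that $\delta\le M^{-\alpha}/2$. The condition $\operatorname{tr}F\le N/16$ holds in each of the following cases:

- by (8), when $\eta=1/4$ and $M=\lceil(8n)^{1/(2\alpha+d)}\rceil$;
- by (9), when $\eta=1/(4\sqrt m)$ and $M=\lceil(32n)^{1/(2\alpha+2d)}\rceil$.

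These give the two terms of the theorem, and the larger term is at least half of their sum. The first case uses only (8), so it also applies when the parameters are revealed. ∎

### A.7 On-Policy Dreaming

*Proof of Proposition 8.* Let $\psi(\theta)$ be the cosine of $\pi$ times the first coordinate of $\theta$. Use Example 2 with

$$b_{\rm safe}=\tfrac12,\qquad b_{\rm risky}=\tfrac12+\tfrac14\big(\tfrac13-\psi\big),\qquad f=1+\psi.$$

Since $\langle\psi,f\rangle=1/2$, the safe action has regret $C_{max}(T-1)/24$.

Put $x_k=\langle\psi,f_k\rangle$, so that $x_0=0$. While $x_k<1/3$, the policy $\pi^*_{f_k}$ plays the safe action. Its rollouts are uninformative, so every posterior equals $f_k$. It therefore suffices to analyze the process that always plays the safe action.

Reflection at the faces of $\Theta$ preserves $\psi$, and Gaussian smoothing multiplies it by $\gamma=e^{-\pi^2h^2/2}$. Thus $x_{k+1}$ is $\gamma$ times the average of $\psi$ over $p$ independent draws from $f_k$. Unrolling the recursion gives

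$$x_k=\frac1p\sum_{s=1}^k\sum_{j=1}^p\gamma^{k-s+1}\zeta_{sj},$$

where the $\zeta_{sj}$ are martingale differences with conditional range of length at most 2. The Azuma–Hoeffding inequality yields

$$\mathbb P(x_k\ge1/3)\le\exp\big(-p(\gamma^{-2}-1)/18\big)\le e^{-ph^2/2}.$$

A union bound over $1\le k\le K$ completes the proof. ∎
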